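# Mirrors Without Absolute Values: Multilevel Symmetries, Weight Decay, and Exact Recovery in Standard ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeger and Pilanci found nested reflections of the training data in the Lasso dictionaries of narrow, parallel absolute value networks with an $\ell_1$ penalty. They conjectured that such multilevel symmetries also arise in standard ReLU networks. We prove this in the form of an exact recovery theorem for fully connected ReLU networks with weight decay and no upper limit on width. The targets have $k$ nested levels of reflections, the first of which can come from any finite reflection group. The data lie on polynomially many random lines through the origin, with one further sample per level. Every minimum norm interpolant of depth $k+1$ equals the target on all of $\mathbb R^d$, including exponentially many linear regions that contain no sample. Deeper minimizers recover it on a region containing all of its creases. Two-layer minimizers can need exponentially many samples to do noticeably better than a constant. The proof rests on a rigidity theorem: a ReLU network that produces $2^k$ alternating slopes at the least possible norm must do so by folding its input $k$ times.

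## 1 Introduction

Deep networks can represent intricate functions by repeatedly folding their input. It is much less clear whether training has any reason to select such functions. Zeger and Pilanci [1] showed that nested reflections appear among the Lasso features of *deep narrow networks*, which are sums of chains of single absolute value neurons. In that model the reflection is built into the activation, and the presence of a feature in the dictionary does not force an optimal network to use it. Their paper closes with a conjecture, which we phrase as a question:

> ***Do standard ReLU networks, trained with ordinary weight decay, learn multilevel symmetries?***

**We show that they do. On the data sets described below, every global minimizer reconstructs a complete hierarchy of reflections, although the samples themselves need not be symmetric.**

A *standard network* of depth $L$ with hidden widths $m_1,\dots,m_{L-1}$ is

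$$f_\theta(x)=W^{(L)}\sigma\big(\cdots\sigma(W^{(1)}x+b^{(1)})\cdots\big)+b^{(L)}\in\mathbb R,\qquad \sigma(t)=\max(t,0). \tag{1}$$

Given samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[N]$, the *training problem* is

$$\min_\theta\ \frac12\sum_{i}\big(f_\theta(x_i)-y_i\big)^2+\frac{\beta}{L}\sum_{l=1}^L\|W^{(l)}\|_F^2. \tag{2}$$

As in [1], biases are not penalized. The limit $\beta\to0$ is the *minimum norm problem*

$$\min_\theta\ \frac1L\sum_{l=1}^L\|W^{(l)}\|_F^2\quad\text{s.t.}\quad f_\theta(x_i)=y_i\ \text{ for all } i. \tag{3}$$

The *cost* of a network is $P(\theta)=\prod_l\|W^{(l)}\|_F$. By the AM–GM inequality, the objective of (3) is at least $P(\theta)^{2/L}$, with equality after rescaling the layers.

Let $w_1,\dots,w_m\in\mathbb R^d$ be nonzero and pairwise non-parallel. Let $a_2,\dots,a_k>0$ satisfy $a_l>a_{l+1}+\dots+a_k$. The associated *$k$-level mirror function* is

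$$f_*=T_k,\qquad T_1(x)=\sum_{j=1}^m|w_j\cdot x|,\qquad T_l(x)=|T_{l-1}(x)-a_l|. \tag{4}$$

We call $\{T_l=0\}$ the *crease of level $l$*. For $m=1$, (4) is a feature function of [1]. If the $w_j$ are the unit normals of the mirrors of a finite reflection group, then $f_*$ is invariant under that group. Each later level reflects the preceding pattern about its crease. For example, $T_1(x)=\|x\|_1$ gives $2^{d+k-1}$ linear regions.

**Significance:** Problem (3) is non-convex, its weight matrices are unconstrained, and its activation has no reflection symmetry. We nevertheless determine the function fitted by every global minimizer. Weight decay pairs the ReLUs into mirrors and reuses each mirror in regions where there are no data.

### 1.1 Related Work

Two-layer networks with weight decay have exact convex and function space descriptions [3, 4]. For deeper networks, Ergen and Pilanci [5] obtained optimal solutions of a parallel architecture on whitened or rank-one data. Zeger et al. [2] found reflection features for one-dimensional data, including in a constrained three-layer parallel ReLU model, and [1] extended the absolute value case to all dimensions. For standard deep networks, known results include low-rank bias [6, 7] and properties of the induced function spaces [8].

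Our starting inequality says that ReLU does not increase the total variation of the slope, once boundary terms are counted. It goes back to Huster, Chiang and Chadha [9]; see also [10]. Nakhleh and Nowak [11] showed that, in one dimension, depth enlarges the path norm ball by only a constant factor. We study the equality case under weight decay, and this is where the symmetry appears. The folding networks themselves are classical [12, 13].

Recovery of a planted network by norm minimization has been studied for two layers [14–17]. Our treatment of the first layer follows the dual certificate method of those works and of super-resolution [18]. Deep networks can also be reconstructed by purpose-built query algorithms [19]. We know of no earlier theorem in which the standard objective (3) exactly recovers a target with arbitrarily many nonlinear levels.

Depth separation for functions of $\|x\|_1$ is due to Safran and Shamir [20], and Parkinson et al. [22] separated the sample complexities of norm-bounded networks of depths two and three. Our two-layer lower bound uses a product Fourier argument in the manner of Venturi et al. [21].

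### 1.2 Contributions

- Every minimum norm standard ReLU network of sufficient depth recovers a mirror function exactly, and all its weight matrices after the first have rank one (Theorem 4.1).
- Polynomially many random lines suffice, for any separated directions $w_j$ (Theorem 4.2).
- For arbitrary alternating labels on $2^k+1$ points of a line, a deep network attains the curvature lower bound if and only if the data have $k$ levels of folding symmetry (Theorem 4.4).
- Some mirror functions recovered from $\mathrm{poly}(d)$ samples are out of reach of two-layer minimizers (Theorem 5.1).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For a positive integer $i$, $2^{\nu(i)}$ is the largest power of two dividing $i$. Piecewise linear functions are continuous and have finitely many pieces.

## 2 Background: Curvature and Zigzags

Let $g$ be piecewise linear on a compact interval $I$, and extend $g'$ by zero outside $I$. A *kink* is a point where this step function jumps. It is *convex* if the jump is positive and *concave* if it is negative. The endpoints of $I$ can be kinks. The jumps sum to zero, so the *curvature*

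$$\mathcal C(g)=\tfrac12\sum_{\text{kinks}}|\text{jump}|$$

also equals the total size of the concave jumps.

A *plateau* is a closed interval between two consecutive kinks of opposite signs. On it, $g'$ has a local maximum or a local minimum. A plateau is a *flank* if it is a positive local maximum or a negative local minimum. The first and last plateaus are always flanks.

We call $g$ an *$n$-zigzag* if it has $n\ge1$ plateaus and all of them are flanks. Their slopes $s_1,\dots,s_n$ then alternate in sign, and $\mathcal C(g)=\sum_i|s_i|$. The interval between flanks $i$ and $i+1$ is *tip $i$*. A tip is *sharp* if it is a single point.

If $T_1(u)>0$, the condition on the $a_l$ makes each level of (4) split every linear piece along the line $\mathbb Ru$. Hence $t\mapsto f_*(tu)$ has $2^k$ pieces, with slopes $\pm T_1(u)$. Its $i$th breakpoint lies on the crease of level $k-\nu(i)$.

## 3 Prior Work on Narrow and Shallow Networks

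Two earlier results serve as points of comparison.

**Theorem 3.1** ([1]). *Training a sufficiently wide deep narrow absolute value network with an $\ell_1$ penalty is equivalent to a finite Lasso problem. Its dictionary contains features $|\cdots||w\cdot x-a_1|-a_2|\cdots-a_{L-1}|$ in which each absolute value vanishes at a training sample.*

**Theorem 3.2** ([3]). *The least cost of a two-layer ReLU network computing a piecewise linear $f:\mathbb R\to\mathbb R$ is $\max\{\int|f''|,\ |f'(-\infty)+f'(\infty)|\}$.*

The two-layer cost depends on the slopes and not on where they change, so it cannot detect mirror symmetry.

## 4 Main Results

All proofs are in the appendices.

### 4.1 Exact recovery in any dimension

A finite set $\mathcal U\subset\{T_1>0\}$ is *certifying* if it satisfies two conditions.

- **(D1)** There are $\lambda_u>0$ such that $Z(w):=\sum_{u\in\mathcal U}\lambda_u|w\cdot u|\le\|w\|$ for all $w$, with equality exactly when $w$ is a multiple of some $w_j$.
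- **(D2)** The $m$ vectors $(|w_j\cdot u|)_{u\in\mathcal U}$ are linearly independent.

For $m=1$, the set $\{w_1\}$ is certifying.

The samples *cover* the line $\mathbb Ru$ if each closed linear piece of $f_*$ on it contains two distinct samples. They *mark the creases* if they include the origin and, for each $2\le l\le k$, one point anywhere on the crease of level $l$. Marking is the same condition that appears in Theorem 3.1.

**Theorem 4.1 (Multilevel symmetries in standard networks).** *Let $y_i=f_*(x_i)$. Suppose that the samples mark the creases and cover $\mathbb Ru$ for every $u$ in a certifying set $\mathcal U$. Put $P_*=2^k\sum_j\|w_j\|$. Let $L\ge k+1$, let $m_1\ge2m$, and let all other hidden widths be at least $2$. Then (3) has optimal value $P_*^{2/L}$, and every global minimizer $\theta$ has the following properties.*

1. *If $L=k+1$, then $f_\theta=f_*$ on all of $\mathbb R^d$.*
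2. *For every such $L$, $f_\theta=f_*$ on $\{T_1\le R\}$ whenever some line $\mathbb Ru$, $u\in\mathcal U$, carries samples with $T_1\ge R$ on both sides of the origin.*
3. *Each row of $W^{(1)}$ is a multiple of some $w_j$, and $W^{(2)},\dots,W^{(L)}$ have rank one.*

*If instead $L\le k$, every interpolating network, of any width, has cost greater than $P_*$.*

The lines can be chosen without knowing the directions $w_j$.

**Theorem 4.2 (Random lines).** *There is an absolute constant $C$ with the following property. Let $\Delta,\delta\in(0,1)$, and suppose that the angle between any two of the $w_j$ has sine at least $\Delta$. If $n\ge(2dm/(\Delta\delta))^C$, then $n$ independent standard Gaussian vectors contain a certifying set with probability at least $1-\delta$.*

**Sample complexity:** In total, $2^{k+1}n+k$ samples suffice, however wide the network is. For $T_1=\|\cdot\|_1$, the lines visit polynomially many of the $2^d$ orthants, and the network fills in the others by reflection.

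A factor of order $2^k$ is necessary even when $d=m=w_1=1$. The linear interpolant of $N$ samples of $f_*$ has cost at most $2N$ at every depth, whereas $f_*$ costs at least $2^k$ by Lemma A.2.

**Uniqueness:** The mark at each level $l\ge2$ is also necessary. If no sample lies on that crease, replace $|s|$ at level $l$ by $\sigma(s-\epsilon)+\sigma(-s-\epsilon)+\epsilon$. For small $\epsilon$, this changes neither the weights nor the fit. Theorem 4.1 says that a single sample prevents this rounding on every mirror image of the crease.

**Positive regularization:** The conclusion persists in the limit of small noise and small optimization error.

**Corollary 4.3.** *Fix samples and an architecture as in Theorem 4.1. Let $\beta\to0$, perturb the label vector by $o(\sqrt\beta)$, and let $\theta_\beta$ solve (2) to within $o(\beta)$. Then $f_{\theta_\beta}\to f_*$ locally uniformly on the regions in parts 1 and 2.*

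### 4.2 Why depth favors symmetry

A *fold* is a map $s\mapsto c\pm\big(p\,\sigma(s-a)+q\,\sigma(a-s)\big)$ with $p,q>0$. It identifies the two sides of $a$ by a reflection, which is oblique if $p\ne q$. The next result assumes no planted target.

**Theorem 4.4 (Only symmetric data attain the bound).** *Let $k\ge1$ and $x_0<\dots<x_{2^k}$. Suppose that the linear interpolant $f$ of the labels has nonzero slopes $s_i$ of alternating sign. Every interpolating ReLU network, of any depth and width, satisfies*

$$P(\theta)\ge\sum_i|s_i|.$$

*Some network attains equality if and only if $f$ is a composition of $k$ folds on $[x_0,x_{2^k}]$. If all $|s_i|=1$, this means that*

$$f(x)=c\pm|\cdots||x-a_1|-a_2|\cdots-a_k|.$$

With unit slopes, all these data sets have the same two-layer cost $2^{k+1}-2$. Depth lowers the cost to $2^k$ precisely for the feature functions of [1].

**Comparison to the $\ell_1$ penalty:** For ReLU, this preference comes from weight decay in the standard architecture. Decomposition (5) below writes any piecewise linear $f$ as a combination of clipped ramps with total weight $\mathcal C(f)$. A parallel three-layer ReLU network with the penalty of [1] therefore attains $\mathcal C(f)$ whether or not $f$ is symmetric.

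## 5 Examples

### 5.1 One-dimensional data

Label the points $-4,-3,-1,0,2,4$ by $f_*(x)=||x|-2|$. The linear interpolant is flat on $[-3,-1]$ and is optimal for two layers. In contrast, every optimal three-layer network equals $f_*$. It has a breakpoint at $-2$, which is not a sample but is the reflection of the sample $2$ about the sample $0$. Reflected breakpoints of this kind were observed numerically in [1].

The power of two in Theorem 4.4 matters. With $U=\sigma(x+1)$ and $V=\sigma(1-x)$, the function

$$\sigma(U+V-3)+3\sigma(3-U-V)+\sigma(U-V)+\sigma(V-U)$$

has six pieces of slope $\pm2$. After rescaling its neurons, it has cost $\sqrt2\cdot\sqrt{12}\cdot\sqrt6=12$, which equals its curvature. Its middle matrix has rank two. The central step of our proof shows that such a layer always contributes a factor of five or six to the number of flanks.

### 5.2 A target that two layers cannot learn

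Let $d\ge3$, $T_1=\|\cdot\|_1$, $k=\lceil\log_2d\rceil+2$ and $a_l=2^{k-l-1}$. Then

$$f_*(x)=\tfrac12-\operatorname{dist}(\|x\|_1,\mathbb Z)\qquad\text{on }\ \Omega=\{\|x\|_1\le2^{k-2}\}\supset[-1,1]^d.$$

For $x$ uniform on $[-1,1]^d$, the best constant predictor has mean squared error $1/48$.

**Theorem 5.1.** *Take any $N$ points of $\Omega$ at mutual distance at least $r$, labeled by $f_*$. Every two-layer minimizer of (3) with width at least $N$ satisfies*

$$\mathbb E\big(f_\theta(x)-f_*(x)\big)^2\ge\frac1{48}-\frac{dN^3}{r}\,2^{-d/2}.$$

On each line of Theorem 4.2, sample the points with $\|x\|_1\in\{0,\frac12,1,\dots,2^{k-2}\}$. Then $N=\mathrm{poly}(d)$. With probability tending to one, all angles between the lines exceed $\pi/6$, so $r\ge1/(4\sqrt d)$. On these data, every minimizer of depth at least $k+1$ has zero error with probability at least $1-\delta$. Every two-layer minimizer has error at least $1/48-o(1)$.

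## 6 Conclusion

Multilevel reflection symmetry does not require an absolute value activation, a parallel architecture or an $\ell_1$ penalty. In standard ReLU networks, weight decay can force it at every global minimum. Our recovery results assume labels generated by a mirror function and samples along lines through its center. They concern global optima and do not address gradient descent. Independent samples and quantitative noise bounds remain open.

## Appendix A. The Curvature Bound and Its Equality Conditions

**Lemma A.1.** *Let $E_1,\dots,E_n\subset I$ be intervals with disjoint interiors, listed from left to right. Suppose that a piecewise linear $g$ has nonzero average slopes $s_1,\dots,s_n$ on them, alternating in sign. Then $\mathcal C(g)\ge\sum_i|s_i|$. If equality holds, $g$ is an $n$-zigzag whose $i$th flank contains $E_i$.*

*Proof.* Choose a non-kink $t_i$ in the interior of $E_i$ that maximizes $\operatorname{sign}(s_i)g'$. The variation of the extended $g'$ is at least $2\sum_i|g'(t_i)|\ge2\sum_i|s_i|$. Equality forces $g'=s_i$ on $E_i$. It also forces $g'$ to be monotone between consecutive $t_i$ and on the two outer half-lines. ∎

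Fix a finite set $\mathcal U$, weights $\lambda_u>0$ with $Z(w)\le\|w\|$ for all $w$, and compact intervals $I_u$. For piecewise linear $h:\mathbb R^d\to\mathbb R$, put

$$h_u(t)=h(tu)\quad(t\in I_u),\qquad \mathcal C(h)=\sum_u\lambda_u\,\mathcal C(h_u).$$

The univariate case is $d=1$, $\mathcal U=\{1\}$, $\lambda_1=1$. Call $\theta$ *tight* if $\mathcal C(f_\theta)=P(\theta)>0$.

**Lemma A.2.** *Every network satisfies $\mathcal C(f_\theta)\le P(\theta)$. If $\theta$ is tight, the following hold after deleting the neurons whose incoming and outgoing weights all vanish.*

- **(E1)** *Each row $v$ of $W^{(1)}$ satisfies $Z(v)=\|v\|>0$.*
- **(E2)** *On each $I_u$, each hidden preactivation is positive at all its concave kinks.*
- **(E3)** *In each sum $\sum_iW^{(l)}_{ji}h_i$ of neuron outputs, $l\ge2$, no two terms have kinks of opposite signs at the same point of any $I_u$.*
- **(E4)** *For $l\ge2$, the matrix $(|W^{(l)}_{ji}|)$ has rank one and positive entries.*

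*Proof.* Let $z$ be univariate. At points where $z>0$, the functions $z$ and $\sigma(z)$ have the same kinks. At points where $z\le0$, $\sigma(z)$ attains its minimum and so has no concave kink, even at an endpoint. Hence $\mathcal C(\sigma(z))\le\mathcal C(z)$, with equality exactly when $z>0$ at all concave kinks of $z$.

Let $p^{(l)}$ and $q^{(l)}$ be the vectors of curvatures of the preactivations and outputs of layer $l$. Writing $W_j$ for row $j$ of $W$, we have

$$p^{(1)}_j=Z(W^{(1)}_j)\le\|W^{(1)}_j\|,\qquad q^{(l)}_j\le p^{(l)}_j,$$

$$p^{(l+1)}_j\le\sum_i|W^{(l+1)}_{ji}|\,q^{(l)}_i\le\|W^{(l+1)}_j\|\,\|q^{(l)}\|.$$

Taking Euclidean norms layer by layer proves the bound.

For a tight network, all these inequalities are equalities. In particular, each row of $(|W^{(l+1)}_{ji}|)$ is a multiple of $q^{(l)}$. A neuron with $q^{(l)}_i=0$ therefore has zero outgoing weights. It also has zero incoming weights, because $p^{(l)}_i=0$. After these neurons are deleted, the four equalities give (E1)–(E4) in order. ∎

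## Appendix B. Rigidity of Tight Networks

**Lemma B.1 (Composition).** *Let $\phi$ be piecewise linear on $I$, let $g$ be piecewise linear on $J\supset\phi(I)$, and let $f=g\circ\phi$. Then $\mathcal C(f)\le\mathcal C(\phi)\,\mathcal C(g)$.*

*Suppose that equality holds and $f$ is an $n$-zigzag. Then $\phi$ is an $n_1$-zigzag and $g$ is an $n_2$-zigzag, with $n=n_1n_2$. The flanks of $f$ are exactly the sets $K\cap\phi^{-1}(Q)$, where $K$ ranges over the flanks of $\phi$ and $Q$ over those of $g$.*

*Proof.* For $s>0$, let $\mathcal S_s$ consist of the maximal closed intervals $K$ on which $\phi'>s$ almost everywhere or $\phi'<-s$ almost everywhere. Let $\epsilon_K$ be the sign of $\phi'$ on $K$. Then

$$\phi'=\int_0^\infty\sum_{K\in\mathcal S_s}\epsilon_K\mathbf 1_K\,ds,\qquad \mathcal C(\phi)=\int_0^\infty|\mathcal S_s|\,ds. \tag{5}$$

Thus $f'$ is a finite positive combination, with total weight $\mathcal C(\phi)$, of the step functions $\epsilon_K\mathbf 1_K\,(g'\circ\phi)$. Since $\phi$ is strictly monotone on $K$, such a function has variation $2\mathcal C(g|_{\phi(K)})$.

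Restricting $g$ to a subinterval merges all jumps at or beyond each new endpoint into one jump. So $\mathcal C(g|_{\phi(K)})\le\mathcal C(g)$, which proves the inequality.

Now assume equality, with $f$ a zigzag. No jumps cancel in the combination, and the jumps merged at either endpoint of $\phi(K)$ share a sign. Consequently $\phi(K)$ meets every plateau $Q$ of $g$ in an interval of positive length. That interval is a plateau of $g|_{\phi(K)}$ of the same type as $Q$.

Every flank $K$ of $\phi$ occurs in (5), and $\phi$ is affine on it. Because no jumps cancel, $K\cap\phi^{-1}(Q)$ is a plateau of $f$. It is a flank of $f$ exactly when $Q$ is a flank of $g$. Hence $g$ is a zigzag.

Suppose that a plateau $D$ of $\phi$ is not a flank. By symmetry, assume it is a nonnegative local minimum of $\phi'$. Its neighboring plateaus $K,K'$ are increasing flanks, and $\phi$ is nondecreasing from $K$ through $K'$. Any flank $Q$ of $g$ meets both $\phi(K)$ and $\phi(K')$ in positive length. So $f'$ is a nonzero constant multiple of $\phi'$ on a neighborhood of $D$. Then $D$ is a plateau of $f$ that is not a flank, a contradiction. Hence $\phi$ is a zigzag.

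Finally, the absolute slopes of $f$ on the sets $K\cap\phi^{-1}(Q)$ sum to $\mathcal C(\phi)\mathcal C(g)=\mathcal C(f)$. So $f$ has no other flanks. ∎

**Remark B.2 (Splitting at a rank-one layer).** If $W^{(l)}=pq^\top$, then $f_\theta=g\circ\phi$. Here $\phi$ is the network ending in $q^\top$, and $g$ is the univariate network beginning with $p$. Their costs multiply to $P(\theta)$.

Suppose that $\theta$ is tight, and let $J$ be any compact interval containing every $\phi_u(I_u)$. Lemmas B.1 and A.2 give

$$\mathcal C(f_\theta)\le\mathcal C(\phi)\,\mathcal C(g|_J)\le P(\phi)P(g)=\mathcal C(f_\theta).$$

So $\phi$ is tight, $g$ is tight on $J$, and equality holds in Lemma B.1 on every $I_u$.

**Lemma B.3 (Five or six).** *Let a univariate network of depth $L\ge2$ be tight on $I$ and compute a $2^k$-zigzag there. Then $W^{(2)}$ has rank one, and the factor $\phi$ in Remark B.2 can be chosen convex or monotone.*

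*Proof.* Write $I=[x_-,x_+]$. All nondecreasing first-layer neurons have a concave kink at $x_+$, and all nonincreasing ones have a concave kink at $x_-$. By (E3), each row of $W^{(2)}$ has constant sign on each of these two groups. By (E4), the second-layer preactivations are therefore

$$z_j=r_j(\pm U\pm V)+c_j,\qquad r_j>0.$$

Here $U$ is convex and nondecreasing, $V$ is convex and nonincreasing, and neither depends on $j$. Call $z_j$ *even* if its two signs agree and *odd* otherwise. If one group is empty, or only one parity occurs, the lemma holds. Assume otherwise. Then $W^{(2)}$ has at least two rows, so $L\ge3$.

Let $A$ and $B$ be the sets of convex kinks of $U$ and $V$. Their only concave kinks are $x_+$ and $x_-$, respectively. Since both parities occur, (E3) shows that $U$ and $V$ have no common kink. So $A$ and $B$ are disjoint nonempty subsets of $(x_-,x_+)$.

An even and an odd neuron give the same sign to one of $U,V$. They therefore share a concave kink, which survives the ReLU by (E2). By (E3), every row of $W^{(3)}$ has constant sign, and by (E4), $W^{(3)}$ has rank one. Splitting there gives an inner factor

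$$\psi=\sum_j\rho_j\,\sigma(z_j),\qquad\rho_j>0,$$

in which no kinks cancel. By Lemma B.1, $\psi$ is a zigzag whose number of flanks divides $2^k$. We show that this number is five or six.

The concave kinks of $\psi$ are exactly those of the $z_j$, so they lie in $\{x_-\}\cup A\cup B\cup\{x_+\}$. We use (E2) together with the following rule:

> $(*)$ If a convex kink of $z_j$ is a concave kink of $\psi$, then $\sigma(z_j)$ vanishes near it.

Indeed, otherwise $\sigma(z_j)$ would have a convex kink there, and kinks would cancel.

After reflecting the axis if necessary, some $z_1$ has type $U-V$. So $x_+$ and all points of $B$ are concave kinks of $\psi$. Fix an even neuron $z_2$.

1. *$\psi$ has a convex kink in $(\max B,x_+)$.* If $z_2$ has type $U+V$, then $\sigma(z_2)$ vanishes near $\max B$ and is positive at $x_+$. If it has type $-U-V$, then $\sigma(z_2)$ is positive at $\max B$ and vanishes near $x_+$. In either case it has a convex kink strictly between these points.

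2. *All points of $A$ are concave kinks of $\psi$.* By step 1, some plateau of $\psi$ in $[\max B,x_+]$ begins with a concave kink. It is a flank, so its slope is negative. As $V$ is constant there, some $z_j$ gives $U$ a negative sign.

3. *$\max A<\min B$, and $\psi$ has a convex kink strictly between them.* The nondecreasing function $\sigma(z_1)$ vanishes near every point of $A$ and is positive on $B$.

4. *$\psi$ has a convex kink in $[x_-,\min A)$.* If $z_2$ has type $U+V$, then $\sigma(z_2)$ is positive at $x_-$ and vanishes near $\min A$. If it has type $-U-V$, then $\sigma(z_2)$ has positive slope just left of $\min A$, so its extended derivative has an earlier upward jump.

5. *$\psi$ has no convex kink in $[\min A,\max A]$ or in $[\min B,\max B]$.* Near the first interval, $V$ is affine. A preactivation containing $+U$ is convex there and nonpositive near both endpoints, so its ReLU vanishes. One containing $-U$ is concave there and positive at both endpoints, so its ReLU is concave. The same argument applies to $B$, with $U$ and $V$ exchanged.

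From left to right, the runs of kinks of $\psi$ thus have signs $+,-,+,-,+,-$, possibly preceded by a concave kink at $x_-$. So $\psi$ has five or six flanks. Neither number divides $2^k$, a contradiction. ∎

**Lemma B.4 (Mirror lemma).** *Let a univariate network of depth $L\ge1$ be tight on $I$ and compute a $2^k$-zigzag $f$ there, with $k\ge0$.*

- **(a)** *All weight matrices have rank one, and $L\ge k+1$. If $L=k+1$, the outer flanks contain the endpoints of $I$.*
- **(b)** *If $\nu(i)=\nu(i')$, then tip $i$ is sharp if and only if tip $i'$ is sharp.*
- **(c)** *If the flanks cover $I$, then $f$ is a composition of $k$ folds and an affine map.*

*Proof.* We induct on $L$. For $L=1$, $f$ is affine and $k=0$.

For $L\ge2$, Lemma B.3 gives $f=g\circ\phi$, where $g$ has depth $L-1$ and is tight on $J=\phi(I)$. By Lemma B.1, both factors are zigzags. Being monotone or convex, $\phi$ has one or two flanks. So $g$ has $2^k$ or $2^{k-1}$ flanks, and the induction hypothesis gives the rank and depth claims.

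If $L=k+1$, then $\phi$ must have two flanks. It is convex, so these flanks contain the endpoints of $I$, and on each flank $\phi$ is largest at that endpoint. By induction, the last flank $Q$ of $g$ contains $\max J$. Since $Q$ meets the image of each flank of $\phi$, it contains the images of both endpoints. This completes (a).

Within a flank of $\phi$, the tips of $f$ are affine preimages of the tips of $g$, in the same or the reverse order. Let $g$ have $n_2$ flanks. If $n_2\nmid i$, then tip $i$ of $f$ corresponds to a tip $j\equiv\pm i\pmod{n_2}$ of $g$. Since $n_2$ is a power of two, $\nu(j)=\nu(i)$. The only possible remaining tip is $i=2^{k-1}$, and no other index has its valuation. This proves (b).

If the flanks of $f$ cover $I$, then by Lemma B.1 the flanks of $\phi$ cover $I$ and those of $g$ cover $J$. So $\phi$ is affine or a fold on $I$, and (c) follows by induction. ∎

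**Proof of Theorem 4.4.** Lemmas A.1 and A.2 give the inequality. In the case of equality, the network is tight and equals $f$ on $[x_0,x_{2^k}]$, so Lemma B.4(c) applies. The affine map can be absorbed into a fold.

Conversely, suppose that a composition of $k$ folds has $2^k$ pieces. Each fold then splits every existing piece. The absolute slopes are the $2^k$ products obtained by choosing $p_l$ or $q_l$ from each fold, so they sum to $\prod_l(p_l+q_l)$. A fold is a two-layer network of cost $p_l+q_l$, and costs multiply when scalar networks are composed. So equality is attained.

If all the products equal $1$, then $p_l=q_l$ for every $l$. Rescaling gives the stated form. ∎

## Appendix C. Exact Recovery

**Proof of Theorem 4.1.** The $2m$ neurons $\sigma(\pm w_j\cdot x/\sqrt{\|w_j\|})$, with output weights $\sqrt{\|w_j\|}$, compute $T_1$ at cost $2\sum_j\|w_j\|$. Each further level uses two neurons and doubles the cost. Since $f_*\ge0$, any extra layer can pass it on through one neuron of weight $1$. So cost $P_*$ is feasible.

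Now let $\theta$ be any interpolant, of any depth, with $P(\theta)\le P_*$. Every minimizer in the theorem is of this kind. Choose each $I_u$ so that it includes all samples on $\mathbb Ru$. Lemma A.1 and (D1) give

$$P(\theta)\ge\mathcal C(f_\theta)\ge2^k\sum_u\lambda_uT_1(u)=2^k\sum_jZ(w_j)=P_*.$$

So $\theta$ is tight, and each $(f_\theta)_u$ is a $2^k$-zigzag with flank slopes $\pm T_1(u)$. By (E1) and (D1), each row $v_i$ of $W^{(1)}$ is a multiple of some $w_j$.

We will use the following elementary fact:

> $(\dagger)$ If a $c$-Lipschitz function changes by $c|s-t|$ between $s$ and $t$, then it is affine between them.

Since the origin is a sample, $(\dagger)$ shows that the middle tip of each $(f_\theta)_u$ is sharp and located at $0$.

*Case 1: the rows $v_i$ are not all parallel.* If $v_i$ and $v_{i'}$ are not parallel, then $(v_i\cdot u)(v_{i'}\cdot u)$ takes both strict signs on $\mathcal U$. Otherwise, for one choice of sign,

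$$Z(v_i\pm v_{i'})=\|v_i\|+\|v_{i'}\|>\|v_i\pm v_{i'}\|,$$

contradicting (D1).

Where the product is positive, the two neurons share a concave kink at an endpoint of $I_u$. By (E3), they have the same sign in every row of $W^{(2)}$. Two parallel rows are both non-parallel to some third row, so every row of $W^{(2)}$ has constant sign. By (E4), $W^{(2)}$ has rank one, and

$$f_\theta=g\circ\phi,\qquad\phi(x)=\sum_i\rho_i\,\sigma(v_i\cdot x+b_i),\qquad\rho_i>0.$$

No kinks cancel in this sum, and $g$ has depth $L-1$.

Apply Remark B.2 and Lemma B.1, with one interval $J$ for all lines. On a line where the product above is negative, the convex function $\phi_u$ has concave kinks at both endpoints, so it has two flanks. Hence $g$ has $2^{k-1}$ flanks, and so every $\phi_u$ has two.

The two middle flanks of $(f_\theta)_u$ meet at $0$, so the flanks of $\phi_u$ also meet there. Thus $0$ is the only convex kink of $\phi_u$. Every first-layer neuron is nonconstant on some $I_u$, and its convex kink there is a convex kink of $\phi_u$. Therefore every $b_i$ is zero, and

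$$\phi(x)=\sum_j\gamma_j|w_j\cdot x|+v\cdot x,\qquad v\in\operatorname{span}(w_1,\dots,w_m).$$

Move a positive factor between $\phi$ and $g$ so that the first flank of $g$ has absolute slope $1$. Comparing flank slopes gives $\phi(u)=\phi(-u)=T_1(u)$ for all $u\in\mathcal U$. Hence $v\cdot u=0$ on $\mathcal U$, and

$$\|w_j\|=Z(w_j+tv)\le\|w_j+tv\|\qquad\text{for all }t\text{ and }j.$$

So $v$ is orthogonal to every $w_j$, which gives $v=0$. By (D2), every $\gamma_j$ equals $1$. We conclude that $\phi=T_1$ on $\mathbb R^d$. Tightness of $\phi$ then gives $P(g)=2^{k-1}$.

*Case 2: all rows are parallel, say to $w_1$.* Split at $W^{(1)}$, with $\phi(x)=w_1\cdot x$ and $g$ of depth $L$. Comparing flank slopes shows that $T_1(u)$ is a fixed multiple of $|w_1\cdot u|$ on $\mathcal U$. By (D2), $m=1$. Hence $P(g)=2^k$.

*Identifying $g$.* In both cases, $f_*=g_*\circ\phi$ for the same $\phi$. The profile $g_*$ has slopes $\pm1$, and its number of pieces is $P(g)$. The functions $g$ and $g_*$ agree at all $\phi(x_i)$, which include two points in each piece. Enlarge $J$ to contain all these values. Since $g$ is tight on $J$, Lemma A.1 shows that its flanks contain these pairs of points, in order. In particular, $g$ is $1$-Lipschitz on $J$.

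The creases are marked. So for each possible value of $\nu$, $g$ agrees with $g_*$ at a breakpoint whose index has that value. By $(\dagger)$, the corresponding tip of $g$ is sharp. By Lemma B.4(b), *every* tip of $g$ is sharp.

Applying $(\dagger)$ to the outer pieces now gives $g=g_*$ on the convex hull of the values $\phi(x_i)$. This proves part 2.

Lemma B.4(a) gives the remaining rank claims in part 3. It also gives $L\ge k+1$ in both cases, which proves the last sentence of the theorem. If $L=k+1$, the outer flanks of $g$ reach the endpoints of $J$. Since $J$ can be arbitrarily large, part 1 follows. ∎

**Proof of Corollary 4.3.** Compare $\theta_\beta$ with a minimizer of (3). The residuals tend to zero, and the objective of (3) at $\theta_\beta$ has limit superior at most $P_*^{2/L}$. In particular, the weights are bounded.

Fix a ball containing the samples. Working layer by layer, we can bound the biases without changing the function on this ball. For a neuron that is never active on the ball, raise its bias until its maximum preactivation is zero. For one that is always active, lower its bias until its minimum preactivation is zero, and compensate in the next layer. The output bias is then bounded because the residuals are.

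Every limit point of these parameters minimizes (3), so Theorem 4.1 identifies its function. ∎

## Appendix D. Random Lines

**Proof of Theorem 4.2.** We may assume $\|w_j\|=1$. Put $\Lambda=2dm/(\Delta\delta)$, and let $O^*(\cdot)$ hide a fixed power of $\Lambda$, independent of the parameter $\omega$ below. Take $\omega$ to be a sufficiently large fixed power of $\Lambda$, and let $n\ge\omega^{66}$. For $u\sim N(0,I_d)$, define

$$\Phi_j(u)=\operatorname{sign}(w_j\cdot u)\,u,\qquad\Phi=(\Phi_1,\dots,\Phi_m)\in\mathbb R^{md}.$$

*Step 1: a population certificate.* Set

$$\rho(u)=\sqrt{\pi/2}\,\Big(1-\frac1{2m}\sum_j\cos(\omega\,w_j\cdot u)\Big)\in[\tfrac12,2].$$

For standard Gaussians $X,Y$ with correlation $s$, let $H(s)=-\sqrt{\pi/2}\;\mathbb E[\cos(\omega X)|Y|]$. For unit $w$,

$$Z_0(w):=\mathbb E[\rho(u)|w\cdot u|]=1+\frac1{2m}\sum_jH(w\cdot w_j).$$

Price's Gaussian identity states that $\frac{d^2}{ds^2}\mathbb E[a(X)b(Y)]=\mathbb E[a''(X)b''(Y)]$, with distributional derivatives. It gives

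$$H''(s)=\omega^2e^{-\omega^2(1-s^2)/2}.$$

Also $H$ is even and $H(0)=-e^{-\omega^2/2}<0$. By convexity, $H(s)\le sH(1)$ on $[0,1]$. Moreover,

$$H(1)\ge\omega^2\int_0^1te^{-\omega^2t}\,dt-e^{-\omega^2/2}\ge\frac1{2\omega^2}.$$

Put $\gamma=H(1)/(2m)\ge1/(4m\omega^2)$.

Given a unit vector $w$, change its sign if necessary and choose $j$ so that $s:=w\cdot w_j=\max_i|w\cdot w_i|$. For $i\ne j$, separation gives $1-(w\cdot w_i)^2\ge\Delta^2/4$. At these arguments, $|H|$ and $|H'|$ are at most $(1+\omega^2)e^{-\omega^2\Delta^2/8}=O^*(\omega^{-33})$. The remaining terms of $Z_0$ are rotationally symmetric about $w_j$, and $Z_0$ is homogeneous of degree one. Hence

$$Z_0(w)\le1+\gamma s+O^*(\omega^{-33}),\qquad \mathbb E[\rho\,\Phi_j]=\nabla Z_0(w_j)=(1+\gamma)w_j+O^*(\omega^{-33}). \tag{6}$$

For the nonnegative function $D(u)=|w\cdot u|-w\cdot\Phi_j(u)$, it follows that

$$\mathbb E[\rho D]\le1-s+O^*(\omega^{-33}). \tag{7}$$

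*Step 2: conditioning.* We claim that, for an absolute $c>0$ and all $\eta=(\eta_1,\dots,\eta_m)$,

$$\mathbb E(\eta\cdot\Phi)^2\ge c\,(\Delta/m)^3\max_j\|\eta_j\|^2. \tag{8}$$

Fix $j$, write $u=y+tw_j$ with $y\perp w_j$, and put $t_0=\Delta/(4m)$. Let $\eta_j^\perp$ be the component of $\eta_j$ orthogonal to $w_j$. For $i\ne j$, the variance of $w_i\cdot y$ is at least $\Delta^2$. So with probability at least $1/4$, both of the following hold:

$$|w_i\cdot y|>t_0\ \text{ for all }i\ne j,\qquad|\eta_j\cdot y|\ge\|\eta_j^\perp\|/2.$$

For such $y$ and for $|t|\le t_0$,

$$\eta\cdot\Phi=(\text{an affine function of }t)+(\eta_j\cdot y)\operatorname{sign}t+(\eta_j\cdot w_j)|t|.$$

The functions $1,t,\operatorname{sign}t,|t|$ are linearly independent in $L^2[-1,1]$. By scaling, the integral of $(\eta\cdot\Phi)^2$ over $[-t_0,t_0]$ is at least a constant times $t_0^3\|\eta_j\|^2$. The Gaussian density of $t$ is bounded below on this interval, which proves (8).

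*Step 3: sampling and correction.* Call $u$ *good* if $\|u\|\le\omega^3$ and $|w_j\cdot u|\ge\omega^{-12}$ for all $j$. The probability that $u$ is not good is at most $(3d^2+m)\omega^{-12}$. Let $\tilde\rho=\rho\,\mathbf 1_{\rm good}$, and let $\hat{\mathbb E}$ denote the average over the $n$ sampled vectors.

With probability at least $1-\delta$, the averages of $\tilde\rho\Phi$, of $\tilde\rho\Phi\Phi^\top$, and of $\tilde\rho|w\cdot u|$ uniformly over unit $w$, are all within $O^*(\omega^{-33})$ of their means. Indeed, each deviation has expectation $O^*(n^{-1/2})$. This follows from the variance for the first two, and from symmetrization and the contraction inequality for the third. Markov's inequality then applies.

By Cauchy–Schwarz, replacing $\rho$ with $\tilde\rho$ changes the means of $\rho\Phi$ and $\rho\Phi\Phi^\top$ by $O^*(\omega^{-6})$. So (8) shows that $M=\hat{\mathbb E}[\tilde\rho\Phi\Phi^\top]$ is invertible, with $\|M^{-1}\|=O^*(1)$. By (6), the solution of

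$$M\eta=(1+\gamma)(w_1,\dots,w_m)-\hat{\mathbb E}[\tilde\rho\Phi]$$

has norm $O^*(\omega^{-6})$. Hence $|\eta\cdot\Phi(u)|\le\epsilon$ for all good $u$, where $\epsilon=O^*(\omega^{-3})\le\gamma/2$.

Let $\mathcal U$ be the set of good sampled vectors, and put $\lambda_u=\rho(u)(1+\eta\cdot\Phi(u))/n>0$. Then, exactly,

$$\sum_u\lambda_u\Phi_j(u)=(1+\gamma)w_j\qquad\text{for every }j.$$

*Step 4: verification.* With $w,j,s,D$ as in Step 1,

$$Z(w)=(1+\gamma)s+\sum_u\lambda_uD(u).$$

If $\|w-w_j\|<\omega^{-15}$, then $D$ vanishes on all good vectors. So $Z(w)=(1+\gamma)s$, which equals $1+\gamma$ only at $w=w_j$.

Otherwise $1-s\ge\omega^{-30}/2$. Since $D\ge0$ and $\tilde\rho\le\rho$, (7) gives

$$Z(w)\le(1+\gamma)s+(1+\epsilon)\big(1-s+O^*(\omega^{-33})\big)\le1+\gamma-\frac{\omega^{-32}}{16m}+O^*(\omega^{-33})<1+\gamma.$$

Dividing the weights by $1+\gamma$ proves (D1).

Finally, if $\sum_jc_j|w_j\cdot u|=0$ on $\mathcal U$, then $(c_1w_1,\dots,c_mw_m)$ lies in the kernel of $M$. So every $c_j$ is zero, which proves (D2). ∎

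## Appendix E. The Two-Layer Lower Bound

**Proof of Theorem 5.1.** On the cube,

$$f_*(x)=\tfrac14+\sum_{q\ne0}c_q\,e^{2\pi iq\|x\|_1},\qquad\sum_{q\ne0}|c_q|=\tfrac14.$$

For an integer $q\ne0$ and any $\xi\in\mathbb R^d$,

$$\Big|\mathbb E\,e^{2\pi iq\|x\|_1+i\xi\cdot x}\Big|=\prod_{j=1}^d\Big|\int_0^1e^{2\pi iqt}\cos(\xi_jt)\,dt\Big|\le2^{-d/2}.$$

Each factor is bounded by Bessel's inequality, because the Fourier coefficients of a real function at $q$ and $-q$ have equal modulus.

For unit $w$, we have $|w\cdot x|\le\sqrt d$ on the cube. The function $\sigma(t+b)$ on $[-\sqrt d,\sqrt d]$ extends by reflection to a $1$-Lipschitz function of period $4\sqrt d$. By Parseval and Cauchy–Schwarz, its nonconstant Fourier coefficients have absolute sum at most $4\sqrt d/\sqrt{12}\le2\sqrt d$. Therefore

$$\big|\operatorname{Cov}\big(f_*,\sigma(w\cdot x+b)\big)\big|\le\tfrac12\sqrt d\,2^{-d/2}.$$

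A two-layer network is a constant plus a combination of such neurons, with total absolute weight at most $P(\theta)$. Hence

$$\mathbb E(f_\theta-f_*)^2\ge\operatorname{Var}f_*-2\operatorname{Cov}(f_*,f_\theta)\ge\frac1{48}-\sqrt d\,2^{-d/2}P(\theta). \tag{9}$$

It remains to bound the cost of a minimizer. For a uniformly random unit vector $w$ and a fixed unit vector $e$, we have $\Pr(|w\cdot e|<t)\le t\sqrt d$. By a union bound, some $w$ separates all the projections $w\cdot x_i$ by at least $r/(N^2\sqrt d)$.

The labels lie in $[0,\frac12]$, so linear interpolation along $w$ has slopes at most $N^2\sqrt d/(2r)$ in absolute value. It uses at most $N$ neurons and has cost at most $N^3\sqrt d/r$. A minimizer costs no more, and (9) completes the proof. ∎
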